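# Correcting Any Optimizer Before It Adapts: Black-Box Drift Correction for Federated Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Drift correction for adaptive federated learning is usually analyzed one optimizer at a time, and it relies on gradient trackers that add to the traffic. We show that both restrictions can be removed. Each client adds to its optimizer's input a multiple of the gap between its own accumulated updates and the global model, and the server runs FedAvg. The proof treats the optimizer as a black box. Its one hypothesis holds for Adam with default decays, Lion, Muon with the practical Newton–Schulz polynomial, and clipped SOAP with changing bases. For smooth nonconvex losses, arbitrary heterogeneity, and any participation schedule, the gradient norm decays as $(\tau\sigma^2/(nKT))^{1/4}$. Here $n$ clients draw $K$ samples per visit over $T$ rounds, and $\tau$ is the mean gap between visits. This rate is optimal under uniform sampling. For convex losses, every no-regret optimizer attains the optimal communication term for bounded heterogeneity without trackers, and the optimal accelerated term for similar Hessians with them. In both cases it pays the regret of a single run. No correction placed after a scale-invariant optimizer can guarantee convergence.

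## I. Introduction

In federated learning (FL), clients take local steps on different data, and a server averages their updates [2]. The clients drift toward their own objectives. SCAFFOLD [3] cancels this drift for SGD with stored gradient estimates, called trackers.

Chen et al. [1] asked where this correction belongs when the clients run a nonlinear optimizer such as Adam or Muon. Their method FA-NT tracks the optimizer's outputs and corrects its output, and it can stop at the wrong point. Their method FA-GC tracks gradients and corrects the optimizer's input, and it converges. However, FA-GC sends up to twice as many vectors as FedAvg. Its bounds show no gain from more clients or more local steps, and for Adam they need bounded gradients and grow like $1/\epsilon$. The practical forms of SOAP and Muon are left open.

FA-GC and FA-NT differ in what they measure and in where they act. Separating these choices leads to two questions:

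1. *Can drift be removed using only the model updates that FedAvg already sends?*
2. *Can one proof serve all reasonable optimizers, without losing the optimal rates?*

**Key Challenges.** The outputs of a scale-invariant optimizer do not reveal the size of a client's gradient. Existing proofs compare each client's momentum with the global gradient, and without trackers the two can stay far apart. Each optimizer also sees only its own client's noise. Averaging after a nonlinear map need not reduce that noise [6].

**Our Approach and Contributions.** We measure after the optimizer and correct before it. We call the method Federated Adaptive Feedback Correction (FA-FC).

- We prove an energy inequality that holds for arbitrary client outputs (Lemma V.3). If each output is aligned with that client's own input, then over time the average output is aligned with the global gradient.
- We deduce convergence for every *responsive* optimizer, with linear speedup and no heterogeneity bound (Theorem V.4). Clients may run different optimizers and follow any schedule. Only the mean gap between visits enters the bound.
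- For convex losses, we reduce federated optimization to the regret of one uninterrupted optimizer run per client (Theorem V.5). The communication terms are $BD/T$ for heterogeneity $B$ and $\delta D^2/T^2$ for Hessian dissimilarity $\delta$, on a domain of diameter $D$. Both are optimal.
- We show that every method which sees only the outputs of uncorrected scale-invariant optimizers fails (Proposition IV.1).

## II. Related Works

**Adaptive client optimizers.** PAdaMFed [4] and FedMuon [5] obtain $T^{-1/4}$ rates with linear speedup for normalization and Muon, respectively. Like [1], they communicate control variates and sample clients uniformly. Cheng and Glasgow [7] show a benefit of local Adam steps for identical clients with synchronized states.

**Corrections built from model updates.** Under full participation, our rule is the multiplier update of ADMM [8]. It underlies FedPD [9] and FedDyn [10], which solve local subproblems. ProxSkip [11] uses it with gradient steps, and FedFW+ [12] with linear minimization. Chen et al. [1] note that FA-NT accumulates the same signal. Keeping the model equal to an average of stored vectors goes back to Finito [13]. Weighting clients by their gaps appears in [14], [15]. Our contribution is the guarantee for optimizers whose internal dynamics are unknown.

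**Proof techniques.** Lemma V.3 is a passivity argument, of a kind used for consensus dynamics in control [16]. The momentum estimates follow [17], and their use to limit tracking noise resembles [18]. We also use Kingman's queueing argument [19] and a standard acceleration scheme [20].

**Convex problems.** Sliding methods attain the optimal round counts with specially designed inner loops [21], [22]. Acc-S-DANE [23] allows general local solvers, but it needs exact gradients and an accuracy condition in each round. For stochastic SCAFFOLD, the recent tight analysis [24] gives the unaccelerated term $\delta D^2/T$. Theorem V.5 needs neither exact gradients nor accuracy in any single round.

## III. Background and Preliminaries

**System model.** The $n$ clients minimize $f=\operatorname{avg}_i f_i$ on $\mathbb R^d$, where $\operatorname{avg}_i=\frac1n\sum_{i=1}^n$. In round $t=1,\dots,T$, a set $\mathcal S^t$ of clients receives the model $x^{t-1}$. Each of them draws $K$ stochastic gradients.

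**Participation.** The schedule $(\mathcal S^t)$ is arbitrary, but independent of the gradient samples. For each client, cut $\{1,\dots,T\}$ after each of its visits, and call the resulting intervals its *gaps*. Writing $w$ for the length of a gap, let $\tau\in[1,T]$ satisfy

$$\tau\ \ge\ \mathbb E\Big[\frac1{nT}\sum_{i=1}^n\ \sum_{\text{gaps of }i}w^2\Big].\tag{1}$$

The right side is the expected length of the gap containing a random client and round. Full participation gives $\tau=1$. Sampling $S$ clients uniformly and independently in each round allows $\tau=\min\{2n/S,T\}$.

**Norms.** As in [1], updates are measured in a norm $\|\cdot\|_{\rm pr}$ and gradients in its dual $\|\cdot\|_*$. We assume $\|v\|_{\rm pr}\le\|v\|_2\le\sqrt r\|v\|_{\rm pr}$, so that

$$\|v\|_2\le\|v\|_*\le\sqrt r\|v\|_2\le r\|v\|_{\rm pr}.$$

Here $r=1$ for the Euclidean norm, $r=d$ for the maximum norm, and $r=\min(d_1,d_2)$ for the spectral norm on $d_1\times d_2$ matrices.

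**Optimizers.** An optimizer $\mathcal P$ receives inputs $u^1,u^2,\dots$. After each one it returns a direction $d^k$ with $\|d^k\|_{\rm pr}\le1$. It may keep any private state.

## IV. Correcting from Model Updates

### A. Motivation and Challenges

**Why the correction must come first.** Call an optimizer *scale-invariant* if multiplying all its inputs by a positive constant leaves its outputs unchanged. Examples are normalization, Muon, and Adam with $\epsilon=0$.

**Proposition IV.1** (proof in Appendix A). *Suppose each client feeds a scale-invariant optimizer with linear combinations of its own gradients. Suppose the coefficients, the query points, and the final answer $\hat x$ depend on the losses only through the optimizers' outputs. Then, for any number of rounds, $\mathbb E|f'(\hat x)|\ge1$ on one of two fixed problems with two scalar quadratic clients.*

**Why outputs are enough.** Now give client $i$ the input $u_i=\nabla f_i(x)+c_i$, where $\sum_ic_i=0$. Suppose each output satisfies $\langle u_i,d_i\rangle\ge\kappa\|u_i\|_*$. If all outputs equal a common $d$, then

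$$\langle\nabla f(x),d\rangle=\operatorname{avg}_i\langle u_i,d_i\rangle\ge\kappa\|\nabla f(x)\|_*.$$

This holds even if the inputs are far apart. The correction therefore only has to make the outputs agree, and their disagreement is visible in the model updates.

### B. Federated Adaptive Framework with Feedback Correction

**Algorithm 1: FA-FC.** The parameters are a step size $\eta$, a smoothing gain $h\in(0,1]$, and a feedback gain $\mu$. Client $i$ starts with $m_i=0$, $z_i=x^0$, $t_i=0$, and its own optimizer $\mathcal P_i$. In round $t$:

1. Each $i\in\mathcal S^t$ sets $w=t-t_i$, $\ x_i=x^{t-1}$, and $c_i=\mu(z_i-x^{t-1})$.
2. It does the following $K$ times. It draws a stochastic gradient $g$ at $x_i$, and then repeats $w$ times
$$m_i\leftarrow(1-h)m_i+hg,\qquad x_i\leftarrow x_i-\eta\,\mathcal P_i(m_i+c_i).$$
3. It uploads $x_i-x^{t-1}$, adds this vector to $z_i$, and sets $t_i=t$.
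4. The server sets $x^t=x^{t-1}+\frac1n\sum_{i\in\mathcal S^t}(x_i-x^{t-1})$.

The server model always equals $\operatorname{avg}_iz_i$. The corrections therefore sum to zero over all $n$ clients, whoever participates.

**Communication and stored state.** A round with $S$ clients sends $2S$ model-sized vectors, against $3S$ to $4S$ for FA-GC. The server step is FedAvg with server step size $S/n$. A client stores $m_i$ and $z_i$ besides its optimizer state. After a gap of $w$ rounds it makes $wK$ optimizer calls but computes only $K$ gradients.

**The role of $m_i$.** If $\mathcal P_i$ is the polar, sign, or normalization map, then $m_i$ is the usual momentum. For Adam it is an extra average in front of the unmodified optimizer. Some change of this kind is needed, since Adam with fixed decays can fail under noise on a single machine [25].

## V. Convergence Analysis

### A. Nonconvex Objectives

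**Assumption V.1** (Smoothness and noise). We have $f(x^0)-\inf f\le\Delta$ and

$$\|\nabla f(x)-\nabla f(y)\|_*\le L\|x-y\|_{\rm pr},\qquad \|\nabla f_i(x)-\nabla f_i(y)\|_2\le L_g\|x-y\|_{\rm pr},$$

with $\Delta,L,L_g>0$. Given the schedule and all earlier draws, each stochastic gradient is unbiased and has Euclidean variance at most $\sigma^2$. Simultaneous draws are ordered arbitrarily.

The second inequality implies the first with $L=\sqrt rL_g$. We write $G^2=\operatorname{avg}_i\|\nabla f_i(x^0)\|_2^2$, which concerns the initial point only.

An optimizer is *responsive*, with constants $\kappa\in(0,1]$ and $\Lambda,\nu\ge0$, if every finite input sequence satisfies, with $u^0=0$,

$$\sum_{k=1}^N\langle u^k,d^k\rangle\ \ge\ \kappa\sum_{k=1}^N\|u^k\|_*-\Lambda\sum_{k=1}^N\|u^k-u^{k-1}\|_*-\nu N.\tag{2}$$

In words, the optimizer goes downhill on average when its input changes slowly. The condition mentions no objective, no noise, and no other client.

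**Lemma V.2** (Responsive optimizers, proof in Appendix B). *After division of the output by a constant, the optimizers below are responsive. The constants $c>0$ and $\Lambda$ depend only on the fixed decays and on the number of Newton–Schulz steps.*

| Optimizer | Update norm | $\kappa$ | $\nu$ |
|---|---|---|---|
| Normalization, with any momentum | Euclidean | $1$ | $0$ |
| Sign momentum, Lion | maximum | $1$ | $0$ |
| Exact Muon | spectral | $1$ | $0$ |
| Muon, practical polynomial | spectral | $c/\sqrt r$ | $0$ |
| Adam, $\beta_1^2<\beta_2<1$, with or without bias correction | maximum | $c$ | $cd\epsilon$ |
| SOAP, arbitrary bases, ratios clipped to $[-1,1]$ | Frobenius | $1/\sqrt d$ | $\epsilon/\sqrt d$ |

*For SOAP, a change of basis must not increase the sum of the second-moment entries.*

The value $\epsilon=0$ is allowed. Multiplying the input by $M$ replaces $\nu$ by $\nu/M$, so $\nu$ can always be made negligible.

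The next lemma assumes nothing about how the directions are produced. A bar denotes an average over clients.

**Lemma V.3** (Energy inequality, proof in Appendix A). *Let $\|d_i^k\|_{\rm pr}\le1$ and $\|s_i^k-s_i^{k-1}\|_2\le b\le\lambda$ for $1\le k\le N$. Put $v_i^k=s_i^k-\lambda\sum_{j<k}(d_i^j-\bar d^j)$. Then*

$$\sum_{k=1}^N\langle\bar s^k,\bar d^k\rangle\ge\sum_{k=1}^N\operatorname{avg}_i\Big[\langle v_i^k,d_i^k\rangle-\frac{2b}\lambda\|v_i^k\|_*\Big]-\frac{\operatorname{avg}_i\|s_i^0\|_2^2}{\lambda}-3r\lambda N.$$

We can now state the main result. Write $\mathcal G_T=\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla f(x^t)\|_*$ and $R=T/\tau$.

**Theorem V.4** (proof in Appendix C). *Let Assumption V.1 hold, and let every client's optimizer satisfy (2). Choose $\alpha>0$ and $a\in(0,1]$, and run Algorithm 1 with*

$$\eta=\frac\alpha{K\tau},\qquad h=\frac a{K\tau},\qquad \mu\ge\frac4\kappa\Big(L_g+\frac{4a\sigma}{\alpha\sqrt K}\Big).$$

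*Then, for a constant $C$ depending only on $\kappa$ and $\Lambda$,*

$$\mathcal G_T\le C\Big[\frac\Delta{\alpha R}+\frac{L\alpha}a+\sigma\sqrt{\frac{ra}{nK}}+r\mu\alpha+\frac{G^2}{\mu\alpha R}+\frac{\sqrt r\,G}{aR}+\nu\Big].\tag{3}$$

*With the parameters in (13), this gives*

$$\mathcal G_T\le C\Big[\Big(\frac{rL\Delta\sigma^2\tau}{nKT}\Big)^{1/4}+\Big(\frac{rL\Delta\sigma\tau}{\sqrt K\,T}\Big)^{1/3}+\nu\Big]+C'\sqrt{\frac\tau T},\tag{4}$$

*where $C'$ depends only on $\kappa,\Lambda,r,L,L_g,\Delta,G,\sigma$.*

Under uniform sampling, the leading term is $(rL\Delta\sigma^2/(SKT))^{1/4}$. In the Euclidean case this matches the lower bound for any algorithm that draws $SKT$ stochastic gradients, even on one machine [26].

### B. Convex Objectives

Let the $f_i$ be convex, and let $x^*$ minimize $f$ over a compact convex set $\mathcal K\ni x^0$ of Euclidean diameter $D$. All clients participate, and stochastic (sub)gradients are conditionally unbiased with variance at most $\sigma^2$.

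Each client now runs an online optimizer, which proposes a point $p\in\mathcal K$ and then receives an input $q$. The optimizer is never restarted. In round $t$ it takes $K$ steps, and the client uploads the average $x_i^t$ of its $K$ points. The server sets $x^t=\operatorname{avg}_ix_i^t$. Define

$$\mathrm{Reg}=\operatorname{avg}_i\,\mathbb E\sum_{k=1}^{KT}\langle q_i^k,\,p_i^k-x^*\rangle .$$

Write $g_i(x)$ for a fresh stochastic (sub)gradient. We consider two input rules.

*Feedback rule.* Set $c_i^0=0$ and use

$$q=g_i(p)+c_i^{t-1}+\mu(p-x^{t-1}),\qquad c_i^t=c_i^{t-1}+\mu(x_i^t-x^t).$$

The answer is $\hat x^T=\frac1T\sum_{t=1}^Tx^t$. Only FedAvg's messages are sent.

*Accelerated rule.* Set $\hat x^0=x^0$, $\theta_t=2/(t+1)$, and $\phi_t(p)=(1-\theta_t)\hat x^{t-1}+\theta_tp$. In one extra exchange, each client uploads the average $y_i$ of $K$ stochastic gradients at $\phi_t(x^{t-1})$ and receives $\bar y$. Then use

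$$q=\frac1T\Big[t\big(g_i(\phi_t(p))+\bar y-y_i\big)+\mu(p-x^{t-1})\Big],\qquad \hat x^t=\phi_t(x^t).$$

**Theorem V.5** (proof in Appendix D). *The following hold for arbitrary online optimizers.*

*(i) Suppose that at each $x\in\mathcal K$ there are subgradients with $\operatorname{avg}_i\|f_i'(x)-\operatorname{avg}_jf_j'(x)\|_2^2\le B^2$, where $B>0$. The feedback rule with $\mu=B/D$ gives*

$$\mathbb Ef(\hat x^T)-f(x^*)\le\frac{3BD}{2T}+\frac{\mathrm{Reg}}{KT}.$$

*(ii) Suppose the $f_i$ are differentiable and $\operatorname{avg}_i\|\nabla(f_i-f)(x)-\nabla(f_i-f)(y)\|_2^2\le\delta^2\|x-y\|_2^2$ on $\mathcal K$. The accelerated rule with $\mu=4\delta+\sigma T^{3/2}/(D\sqrt K)$ gives*

$$\mathbb Ef(\hat x^T)-f(x^*)\le\frac{4\delta D^2}{T^2}+\frac{2\sigma D}{\sqrt{KT}}+\frac{2\,\mathrm{Reg}}{KT}.$$

Any regret bound can be inserted, including a data-dependent one. As an example, suppose that on every input sequence and at every time the regret is $O\big(D(\sum_k\|q^k\|_2^2)^{1/2}\big)$. This holds for scalar AdaGrad, and for diagonal AdaGrad on a cube [27].

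**Corollary V.6** (proof in Appendix D). *Assume this regret bound.*

*(i) In case (i), let $\mathbb E\|g_i(x)\|_2^2\le M^2$ on $\mathcal K$ with $B\le M$, and take $\mu=B/(D\sqrt{1+T/K})$. The error is $O\big(BD/T+MD/\sqrt{KT}\big)$.*

*(ii) In case (ii), let each $f_i$ be convex and $L$-smooth on $\mathbb R^d$ in the Euclidean norm, with $\nabla f(x^*)=0$. The error is*

$$O\Big(\frac{\delta D^2}{T^2}+\frac{LD^2}{KT}+\frac{\sigma D}{\sqrt{KT}}\Big).$$

The terms $BD/T$ and $\delta D^2/T^2$ match the lower bounds of Arjevani and Shamir [28], whose algorithm class allows exact local solves. Local steps give a real gain here. Methods limited to one batch of parallel gradient queries per round have error $\Omega(MD/\sqrt T)$ on high-dimensional nonsmooth problems, even with identical clients [29].

**Scope of the Guarantees.** Theorem V.4 matches the leading term of a server-side minibatch method, and does not use fewer rounds than that method. Its parameters depend on $T$, $\tau$, and the problem constants. Theorem V.5 is informative only for optimizers with small regret, which excludes Adam with fixed decays in the worst case [25]. Its noise term has no factor $1/\sqrt n$. Up to logarithms, no method can have that factor while also beating $LD^2/T^2$ [30]. We report no experiments.

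### C. Proof Sketch

For Theorem V.4, we index every client's optimizer calls on a common clock. Partial participation then becomes a delay of mean $O(K\tau)$.

Lemma V.3 needs signals that move slowly on every outcome, which a noisy momentum does not do. In the analysis only, we pass the noise through a queue with bounded output. This gives a slow signal whose mean distance from the momentum is of order $a\sigma/\sqrt K$. The larger momentum noise, of order $\sqrt a\,\sigma/\sqrt K$, enters only through its average over clients. This is the source of the linear speedup.

For Theorem V.5, the term $\mu(p-x^{t-1})$ makes the regret dominate the sum of the inequalities that exact proximal steps would satisfy. Only that sum is needed.

## VI. Conclusion and Future Works

Placing the correction before the optimizer is necessary in the sense of Proposition IV.1. Once it is placed there, model updates carry enough information to remove drift, and the optimizer can be treated as a black box. Open directions include decoupled weight decay, nonconvex linear speedup without the smoothing step, and the accelerated similarity rate without trackers.

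## Appendix A. Proofs of the Core Results

**Proof of Proposition IV.1.** Take $f_1=\frac p2(x-1)^2$ and $f_2=\frac q2(x+1)^2$, with $(p,q)=(3,1)$ or $(1,3)$. Run the method on both problems with the same randomness. By induction, each optimizer's inputs in the two runs differ by a fixed positive factor. Hence all outputs, all query points, and $\hat x$ coincide. The two global gradients are $2x-1$ and $2x+1$, and $|2\hat x-1|+|2\hat x+1|\ge2$. ∎

**Proof of Lemma V.3.** Set $s_i^{N+1}=s_i^N$. Since $\bar v^k=\bar s^k$, define

$$e_i^k=v_i^k-\bar s^k,\qquad E^k=\operatorname{avg}_i\|e_i^k\|_2^2 .$$

Fix $k$ and put $\gamma_i=s_i^{k+1}-s_i^k$. The increment $e_i^{k+1}-e_i^k$ equals $\gamma_i-\lambda d_i^k$ minus its client average. Its mean square is therefore at most $(b+\lambda\sqrt r)^2\le4r\lambda^2$. The two cross terms satisfy

$$\operatorname{avg}_i\langle e_i^k,d_i^k-\bar d^k\rangle=\operatorname{avg}_i\langle v_i^k,d_i^k\rangle-\langle\bar s^k,\bar d^k\rangle,$$

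$$\operatorname{avg}_i\langle e_i^k,\gamma_i-\bar\gamma\rangle=\operatorname{avg}_i\langle v_i^k,\gamma_i-\bar\gamma\rangle\le2b\operatorname{avg}_i\|v_i^k\|_* .$$

Thus

$$E^{k+1}\le E^k-2\lambda\operatorname{avg}_i\langle v_i^k,d_i^k\rangle+2\lambda\langle\bar s^k,\bar d^k\rangle+4b\operatorname{avg}_i\|v_i^k\|_*+4r\lambda^2 .$$

Sum over $k$ and divide by $2\lambda$. The claim follows from $E^{N+1}\ge0$ and $E^1\le2\operatorname{avg}_i\|s_i^0\|_2^2+2\lambda^2$. ∎

## Appendix B. Proof of the Optimizer Lemma

Let $\beta<1$ be the largest decay of the optimizer. Its first moment $\tilde u^k$ is a convex combination of $u^0=0,u^1,\dots,u^k$. The total weight on inputs more than $j$ steps old is at most $\beta^{j+1}$. This remains true with bias correction, and for the combinations used by Nesterov momentum and Lion. The second-moment weights $\omega_l$, indexed by the lag $l$, have the same property.

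For any norm, put $V^k=\sum_{j=0}^{k-1}\beta^{(j+1)/2}\|u^{k-j}-u^{k-j-1}\|$. Expand $u^{k-l}-u^k$ into increments. The triangle and Minkowski inequalities give

$$\|\tilde u^k-u^k\|\le V^k,\qquad\Big(\sum_l\omega_l\|u^{k-l}\|^2\Big)^{1/2}\le\|u^k\|+V^k.\tag{5}$$

Also $\sum_kV^k\le(1-\sqrt\beta)^{-1}\sum_k\|u^k-u^{k-1}\|$. It therefore suffices to prove $\langle u,d\rangle\ge\kappa\|u\|_*-O(V)-\nu$ at each step, with $V$ computed in $\|\cdot\|_*$.

**Normalization, sign, Lion, and exact Muon.** Here $\|d\|_{\rm pr}\le1$ and $\langle\tilde u,d\rangle=\|\tilde u\|_*$. Hence $\langle u,d\rangle\ge\|u\|_*-2V$.

**Practical Muon.** One Newton–Schulz step maps a singular value $z\ge0$ to

$$z\,(3.4445-4.7750z^2+2.0315z^4)\ \ge\ 0.63\,z .$$

The inequality follows by minimizing the quadratic in $z^2$. After $J$ steps from $\tilde u/\|\tilde u\|_2$, the singular values are bounded by a constant depending on $J$, and

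$$\langle\tilde u,d\rangle\ge0.63^J\|\tilde u\|_2\ge0.63^Jr^{-1/2}\|\tilde u\|_* .$$

Divide by that constant and argue as above.

**Adam.** Let $v$ be the second moment, and set $0/0=0$. The input at lag $l<k$ has first-moment weight at most $\beta_1^l$ and second-moment weight at least $(1-\beta_2)\beta_2^l$. Cauchy–Schwarz gives

$$\|d\|_\infty\le C_1:=\big[(1-\beta_2)(1-\beta_1^2/\beta_2)\big]^{-1/2}.$$

Apply $x^2/y\ge2|x|-y$ and (5) in each coordinate:

$$\langle\tilde u,d\rangle\ge2\|\tilde u\|_1-\|\sqrt v\|_1-d\epsilon\ge\|u\|_1-3V-d\epsilon .$$

Replacing $\tilde u$ by $u$ on the left costs at most $C_1V$. Divide by $C_1$.

**SOAP.** Work in the current orthonormal basis. Clipping gives $\|d\|_2\le\sqrt d$. By the hypothesis on basis changes and (5), every second-moment entry satisfies $\sqrt{v_j}\le\|u\|_2+V$. With $y=\|u\|_2+V+\epsilon$,

$$\langle\tilde u,d\rangle=\sum_j\frac{\tilde u_j^2}{\max\{|\tilde u_j|,\sqrt{v_j}+\epsilon\}}\ge\frac{\|\tilde u\|_2^2}{y}\ge2\|\tilde u\|_2-y\ge\|u\|_2-3V-\epsilon .$$

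Replacing $\tilde u$ by $u$ costs at most $\sqrt d\,V$. Divide by $\sqrt d$. ∎

## Appendix C. Proof of Theorem V.4

Set

$$N=KT,\quad \lambda=\mu\eta,\quad \sigma_K=\frac\sigma{\sqrt K},\quad b=L_g\eta+4h\sigma_K,\quad \Gamma=r\lambda K\tau+\frac{\sqrt r\,G}{hN}.$$

The condition on $\mu$ says that $b\le\kappa\lambda/4$. Write $\mathcal M[Y]=\frac1N\sum_{k=1}^N\operatorname{avg}_i\mathbb EY_i^k$. Noise estimates are made conditionally on the schedule and then averaged using (1).

**Step 1: A common clock.** We may assume that all clients participate in round $T$. This changes neither the gaps nor $x^0,\dots,x^{T-1}$. Every client then makes exactly $N$ optimizer calls. Let $m_i^k$, $c_i^k$, $u_i^k=m_i^k+c_i^k$, and $d_i^k$ belong to its $k$th call. Put

$$z_i^k=x^0-\eta\sum_{j\le k}d_i^j .$$

The *age* of client $j$ in round $t$ is $t$ minus its last visit before $t$, counting round $0$ as a visit. Call it $A_j^t$. Then $x^{t-1}=\operatorname{avg}_jz_j^{K(t-A_j^t)}$. The ages within a gap sum to $w(w+1)/2$, so $\mathbb E\sum_t\bar A^t\le\tau T$. With $t(k)=\lceil k/K\rceil$, bounded directions give

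$$\|x^{t(k)-1}-\bar z^{k-1}\|_{\rm pr}\le\eta K\bar A^{t(k)}.\tag{6}$$

Client $i$ makes its $k$th call in the round $t$ that ends the gap containing $t(k)$. Let $w_i^k$ be the length of that gap, so that $\mathcal M[w]\le\tau$. Ages grow by at most one per round. Hence

$$\|x^{t-1}-\bar z^{k-1}\|_{\rm pr}\le\eta K(\bar A^t+w_i^k)\le\eta K(\bar A^{t(k)}+2w_i^k).$$

During the visit, the client moves by at most $\eta Kw_i^k$. Put $\ell_i^k=K(\bar A^{t(k)}+3w_i^k)$. Write the gradient used at call $k$ as $\nabla f_i(\bar z^{k-1})+\chi_i^k+\zeta_i^k$, where $\zeta_i^k$ is its sampling noise. Then

$$\|\chi_i^k\|_2\le L_g\eta\,\ell_i^k,\qquad\|c_i^k-\mu(z_i^{k-1}-\bar z^{k-1})\|_{\rm pr}\le\lambda\ell_i^k,\qquad\mathcal M[\ell]\le4K\tau.\tag{7}$$

**Step 2: A queue for the noise.** Fix a client and drop its index. Let $\xi^k$ be the average of the $K$ noises drawn in the visit containing call $k$. Set $P^0=0$. Let $\tilde\zeta^k$ be the projection of $P^{k-1}+\xi^k$ onto the Euclidean ball of radius $2\sigma_K$, and put

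$$P^k=P^{k-1}+\xi^k-\tilde\zeta^k .$$

Then $\|P^k\|_2\le(\|P^{k-1}\|_2+\|\xi^k\|_2-2\sigma_K)_+$.

Consider a visit with $W=wK$ calls that starts with $\|P\|_2=p$. The value $Y=\|\xi^k\|_2$ is constant during the visit, and $\mathbb E[Y^2\mid\text{past}]\le\sigma_K^2$. After $j$ calls, $\|P\|_2\le(p+j(Y-2\sigma_K))_+$. The value $p'$ at the end of the visit therefore satisfies

$$\mathbb E[p'^2\mid\text{past}]\le p^2-2W\sigma_Kp+5W^2\sigma_K^2 .$$

Summing over visits gives $\sum W\,\mathbb Ep\le\frac52\sigma_K\sum W^2$. (If $\sigma=0$, all these quantities vanish.) Within a visit, $\|P\|_2\le p+WY$. Hence $\sum_k\mathbb E\|P^k\|_2\le\frac72\sigma_K\sum W^2$.

Now define

$$Q^k=\sum_{j\le k}(\zeta^j-\tilde\zeta^j)=P^k+\sum_{j\le k}(\zeta^j-\xi^j).$$

Completed visits contribute zero to the last sum. What remains is a combination of $K$ orthogonal noises with deterministic coefficients in $[-w,w]$. Its expected norm is at most $w\sqrt K\sigma=W\sigma_K$. Since $\mathbb E\operatorname{avg}_i\sum W^2\le NK\tau$, we obtain

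$$\|\tilde\zeta_i^k\|_2\le2\sigma_K,\qquad\mathcal M[\|Q\|_2]\le5\sigma_KK\tau.\tag{8}$$

**Step 3: A slow signal near the momentum.** Let $(\mathsf Hy)^k=h\sum_{j=1}^k(1-h)^{k-j}y^j$. This filter does not increase $\sum_k\|y^k\|_2$. Moreover, $(\mathsf H(\zeta-\tilde\zeta))^k=h(Q^k-(\mathsf HQ)^{k-1})$, so (8) gives

$$\mathcal M[\|\mathsf H(\zeta-\tilde\zeta)\|_2]\le10h\sigma_KK\tau.\tag{9}$$

Define

$$o_i^0=\nabla f_i(x^0),\qquad o_i^k=(1-h)o_i^{k-1}+h\nabla f_i(\bar z^{k-1}),\qquad s_i=o_i+\mathsf H\tilde\zeta_i .$$

The difference $\nabla f_i(\bar z^{k-1})-o_i^{k-1}$ starts at zero. At each step it is multiplied by $1-h$ and then changed by at most $L_g\eta$. Its Euclidean norm thus stays below $L_g\eta/h$. Together with (8), this gives

$$\|s_i^k-s_i^{k-1}\|_2\le b\quad\text{on every outcome.}$$

The same argument applied to $f$ gives $\|\bar o^k-\nabla f(\bar z^{k-1})\|_*\le L\eta/h$.

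Next,

$$m_i^k-s_i^k=-(1-h)^k\nabla f_i(x^0)+(\mathsf H\chi_i)^k+(\mathsf H(\zeta_i-\tilde\zeta_i))^k .$$

By (7) and (9),

$$\frac1N\sum_{k=0}^N\operatorname{avg}_i\mathbb E\|m_i^k-s_i^k\|_2\le\frac G{hN}+4bK\tau.\tag{10}$$

**Step 4: Averaging over clients.** Consider a sample drawn after a gap $w$. Its weight in $(\mathsf H\zeta_i)^k$ is at most $hw$, and its weights sum over $k$ to at most $w$. Distinct samples are orthogonal, and the weights depend only on the schedule. Hence

$$\sum_k\mathbb E\|(\mathsf H\bar\zeta)^k\|_2^2\le\frac{\sigma^2}{n^2}\,\mathbb E\sum_i\sum_{\text{gaps}}Khw^2\le\frac{Nh\tau\sigma^2}n .$$

Combining this with Step 3 and (9),

$$\mathcal E:=\mathcal M\big[\|\bar s^k-\nabla f(\bar z^{k-1})\|_*\big]\le\frac{L\eta}h+\sigma\sqrt{\frac{rh\tau}n}+O(\Gamma).\tag{11}$$

**Step 5: Alignment and descent.** The vectors of Lemma V.3 are $v_i^k=s_i^k+\mu(z_i^{k-1}-\bar z^{k-1})$. By (7) and (10), $\mathcal M[\|u-v\|_*]=O(\Gamma)$.

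We also need the variation of the inputs. The sequence $z_i$ and the server model each travel at most $\eta N$ in the update norm. So $c_i$, started from $c_i^0=0$, has total variation at most $2r\lambda N$ in the dual norm. By (10) and the speed bound on $s_i$, the mean variation of $m_i$ is $O(\Gamma)$. Therefore $\mathcal M[\|u^k-u^{k-1}\|_*]=O(\Gamma)$.

Apply (2) to the actual inputs $u_i$, and then replace $u_i$ by $v_i$:

$$\mathcal M[\langle v,d\rangle]\ge\kappa\,\mathcal M[\|v\|_*]-O\big((1+\Lambda)\Gamma\big)-\nu .$$

Lemma V.3 holds on every outcome, so it does not matter that $s_i^k$ may depend on later samples. Using $2b/\lambda\le\kappa/2$ and $\operatorname{avg}_i\|v_i^k\|_*\ge\|\bar s^k\|_*$, we get

$$\mathcal M[\langle\bar s,\bar d\rangle]\ge\frac\kappa2\mathcal M[\|\bar s\|_*]-\frac{G^2}{\lambda N}-O\big((1+\Lambda)\Gamma\big)-\nu.\tag{12}$$

Since $\bar z^k=\bar z^{k-1}-\eta\bar d^k$, smoothness gives

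$$\mathcal M[\langle\nabla f(\bar z^{k-1}),\bar d^k\rangle]\le\frac\Delta{\eta N}+\frac{L\eta}2 .$$

Replacing $\bar s^k$ by $\nabla f(\bar z^{k-1})$ on both sides of (12) costs at most $2\mathcal E$. By (6), passing to the server models costs at most $\sqrt rL_g\eta K\tau\le\Gamma$. Thus

$$\frac\kappa2\mathcal G_T\le\frac\Delta{\eta N}+\frac{L\eta}2+2\mathcal E+\frac{G^2}{\lambda N}+O\big((1+\Lambda)\Gamma\big)+\nu .$$

Insert (11), together with $\eta N=\alpha R$, $hN=aR$, and $\lambda K\tau=\mu\alpha$. This proves (3).

**Step 6: Parameters.** Choose

$$\begin{gathered}a=\min\Big\{1,\Big(\frac{L\Delta nK}{r\sigma^2R}\Big)^{1/2},\Big(\frac{L\Delta K}{r^2\sigma^2R}\Big)^{1/3}\Big\},\qquad\alpha=\sqrt{\frac{\Delta}{R(L/a+rL_g)}},\\ \mu=\frac4\kappa\Big(L_g+\frac{4a\sigma}{\alpha\sqrt K}\Big)+\frac G{\alpha\sqrt{rR}},\end{gathered}\tag{13}$$

with $a=1$ if $\sigma=0$. Up to a constant, (3) becomes

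$$\sqrt{\frac{L\Delta}{aR}}+\sigma\sqrt{\frac{ra}{nK}}+\frac{ra\sigma}{\sqrt K}+\sqrt{\frac{r(L_g\Delta+G^2)}R}+\frac{\sqrt r\,G}{aR}+\nu .$$

By the choice of $a$, the first three terms are bounded by a constant times the first two terms of (4) plus $\sqrt{L\Delta/R}$. Finally, $R\ge1$ and

$$\frac1{aR}\le\frac1R+\Big(\frac{r\sigma^2}{L\Delta R}\Big)^{1/2}+\Big(\frac{r^2\sigma^2}{L\Delta R^2}\Big)^{1/3}.$$

So the remaining terms other than $\nu$ are at most $C'R^{-1/2}$. This proves (4). ∎

## Appendix D. Proofs for Convex Objectives

All norms here are Euclidean. Let $\operatorname{mean}_t$ average over the clients and the $K$ steps of round $t$. Put

$$V_t=\operatorname{mean}_t\|p-x^t\|^2,\qquad\rho_t^2=\operatorname{avg}_i\|x_i^t-x^t\|^2\le V_t,\qquad J_t=\|x^t-x^{t-1}\| .$$

Since $\operatorname{mean}_tp=x^t$,

$$\operatorname{mean}_t\langle p-x^{t-1},p-x^*\rangle=V_t+\tfrac12J_t^2+\tfrac12\|x^t-x^*\|^2-\tfrac12\|x^{t-1}-x^*\|^2.\tag{14}$$

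Each point $p$ is chosen before its sample is drawn. In the expected regret, $g_i$ may therefore be replaced by its conditional mean. Let $\mathrm{Reg}_t$ be the regret through round $t$, and let $F_t=f(\hat x^t)-f(x^*)\ge0$.

**Proof of Theorem V.5(i).** Let $H_t=\operatorname{avg}_i\|c_i^t\|^2$. The corrections sum to zero, so

$$\operatorname{mean}_t\langle c_i^{t-1},p-x^*\rangle=\operatorname{avg}_i\langle c_i^{t-1},x_i^t-x^t\rangle=\frac{H_t-H_{t-1}}{2\mu}-\frac\mu2\rho_t^2 .$$

Add $\mu$ times (14) and the subgradient inequality, and sum over the first $t$ rounds. With $\hat x_i^t=\frac1t\sum_{j\le t}x_i^j$, Jensen's inequality gives

$$\mathbb E\Big[t\big(\operatorname{avg}_if_i(\hat x_i^t)-f(x^*)\big)+\frac{H_t}{2\mu}\Big]\le\frac{\mu D^2}2+\frac{\mathrm{Reg}_t}K .$$

Now $c_i^t=\mu t(\hat x_i^t-\hat x^t)$. Linearizing each $f_i$ at $\hat x^t$ gives

$$t\operatorname{avg}_if_i(\hat x_i^t)\ge tf(\hat x^t)-\frac{B\sqrt{H_t}}\mu\ge tf(\hat x^t)-\frac{H_t}{4\mu}-\frac{B^2}\mu .$$

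Hence, for every $\mu>0$,

$$\mathbb E\Big[tF_t+\frac{H_t}{4\mu}\Big]\le\frac{\mu D^2}2+\frac{B^2}\mu+\frac{\mathrm{Reg}_t}K.\tag{15}$$

Take $t=T$ and $\mu=B/D$. ∎

**Proof of Theorem V.5(ii).** Let $\Omega_t=t/\theta_t=t(t+1)/2$. Convexity gives

$$t\langle\nabla f_i(\phi_t(p)),p-x^*\rangle\ge\Omega_t\big[f_i(\phi_t(p))-f_i(\phi_t(x^*))\big],$$

$$\Omega_tf(\phi_t(x^*))\le\Omega_{t-1}f(\hat x^{t-1})+tf(x^*).$$

Define

$$\mathcal B_t=\operatorname{mean}_t\big[f_i(\phi_t(p))-f_i(\hat x^t)-\theta_t\langle\nabla f_i(\hat x^t),p-x^t\rangle\big]\ge0,\qquad e_i=\nabla(f_i-f)(\hat x^t)+\bar y-y_i .$$

Both $\bar y-y_i$ and $x_i^t-x^t$ sum to zero over the clients. Therefore

$$\operatorname{mean}_t\,t\langle\nabla f_i(\phi_t(p))+\bar y-y_i,\,p-x^*\rangle\ge\Omega_tF_t-\Omega_{t-1}F_{t-1}+\Omega_t\mathcal B_t+t\operatorname{avg}_i\langle e_i,x_i^t-x^t\rangle .$$

The trackers were computed at distance $\theta_tJ_t$ from $\hat x^t$. So $(\operatorname{avg}_i\|e_i\|^2)^{1/2}\le\delta\theta_tJ_t+Z_t$, where the tracker noise satisfies $\mathbb EZ_t^2\le\sigma^2/K$. Since $t\theta_t\le2$ and $\mu\ge4\delta$, the last term is at least

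$$-\frac\mu4(J_t^2+\rho_t^2)-\frac\mu2\rho_t^2-\frac{t^2Z_t^2}{2\mu}.$$

(When $\sigma=0$, the terms containing $Z_t$ or $\sigma$ are absent.) Add $\mu$ times (14) and sum. For every $t\le T$,

$$\mathbb E\Big[\Omega_tF_t+\sum_{j\le t}\Big(\Omega_j\mathcal B_j+\frac\mu4(V_j+J_j^2)\Big)\Big]\le\frac{\mu D^2}2+\frac{\sigma^2T^3}{2\mu K}+\frac{T\,\mathrm{Reg}_t}K.\tag{16}$$

For the stated $\mu$, the first two terms on the right total at most $2\delta D^2+\sigma DT^{3/2}/\sqrt K$. Take $t=T$ and divide by $\Omega_T\ge T^2/2$. ∎

**Proof of Corollary V.6.** (i) Let $\Psi$ be the maximum over $t\le T$ of the left side of (15). It is finite because $\mathcal K$ is compact. In every round,

$$\mathbb E\operatorname{mean}_t\|q\|^2\le3(M^2+4\mu\Psi+\mu^2D^2).$$

Jensen's inequality then gives $\mathrm{Reg}_t/K\le O\big(D\sqrt{T/K}\,(M+\sqrt{\mu\Psi}+\mu D)\big)$. Insert this in (15), and absorb $\sqrt\Psi$ by Young's inequality:

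$$\Psi=O\Big(\mu D^2\Big(1+\frac TK\Big)+\frac{B^2}\mu+MD\sqrt{\frac TK}\Big).$$

Substitute $\mu$ and divide by $T$.

(ii) Let $\Psi$ be the maximum over $t\le T$ of the left side of (16). With $\zeta$ the fresh noise,

$$Tq=t\Big[\zeta+\big(\nabla f_i(\phi_t(p))-\nabla f_i(\hat x^t)\big)+\nabla f(\hat x^t)+e_i\Big]+\mu(p-x^{t-1}).$$

By smoothness and convexity, the second term in brackets has mean square at most $2L\mathcal B_t$, and the third has square at most $2LF_t$. Also $t^2\le2\Omega_t$, $\delta\le\mu/4$, and $\operatorname{mean}_t\|p-x^{t-1}\|^2=V_t+J_t^2$. Hence

$$\sum_{t\le T}\mathbb E\operatorname{mean}_t\|Tq\|^2=O\big(\sigma^2T^3+(LT+\mu)\Psi\big).$$

The regret bound gives $T\,\mathrm{Reg}_t/K\le O\big(D\sqrt{(\sigma^2T^3+(LT+\mu)\Psi)/K}\big)$. Insert this in (16) and absorb $\sqrt\Psi$ again:

$$\Psi=O\Big(\delta D^2+\frac{\sigma DT^{3/2}}{\sqrt K}+\frac{LD^2T}K\Big).$$

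Divide by $\Omega_T$. ∎
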